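# Subset Selection Across Domains: Spherical Symmetry and the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Kakade and Salakhutdinov showed that least squares on any $q$ out of $p$ features, trained on sufficiently many random domains $n$, has regret at most $O(q\log p)/n$ times an empirical variance. They conjectured that the factor $q$ can be removed when the feature–label covariances vary across domains in a spherically symmetric way. We show that it cannot, for any estimator, even when this variation is Gaussian.

We then find the order of the worst-case factor in terms of the condition number $\kappa\le p$ of the features. It is $\log p+q\log(e\kappa/q)$ for $q\le\kappa$, and $\log p+\kappa$ for $q\ge\kappa$. With the variance pooled across features, the upper bound holds for every spherical law, without moment bounds. With the original variance, it holds for Gaussian variation once $n\gtrsim\min(q,\kappa)\log p$. Under ordinary symmetry and for $6\le\kappa\le\sqrt p$, the factor over subsets of all sizes can be of order $\kappa\log p$. So spherical symmetry does help: it turns a product into a sum.

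## 1 Introduction

A learner that sees only a few training domains needs to know how much of a fitted effect will survive on a new one. Foster, Kakade and Salakhutdinov [8] proposed to judge this by the empirical variance of the effect across domains. Under a symmetry assumption, searching over $p$ single features inflates this variance by a factor $O(\log p)$, and searching over subsets of size $q$ inflates it by $O(q\log p)$. In ordinary Gaussian regression the second factor is only $O(\log p)$, as in the risk inflation bound of [7]. The footnote following Corollary 3 of [8] conjectures that spherical symmetry removes the extra $q$.

A small example shows what goes wrong. Take $q$ groups of $m$ similar features, arranged so that any choice of one feature per group nearly sums to zero. Every such choice has one ill-conditioned direction, which accounts for about half of its total variance of order $q$. Now choose from each group the feature whose covariance with the label was most overestimated. All $q$ errors line up with the bad direction, and the regret is of order $q^2\log m/n$.

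This example has condition number about $qm$. It leaves open what happens for better conditioned features, where two standard arguments are available.

- A union bound over subsets gives the factor $q\log(ep/q)$. This is the argument behind the trace penalties for correlated noise of Caron, Dedecker and Michel [4].
- Bounding each coordinate separately gives $\kappa\log p$. This is the route of Abramovich, De Canditiis and Pensky [1], who use sparse eigenvalues and prove oracle inequalities for inverse problems.

To our knowledge, the smaller of these two is the best bound previously available for our problem. Post-selection inference [3, 2] also studies simultaneous bounds over subsets, and its equicorrelated designs also exploit a near-dependence among many features. It concerns single standardized coefficients, however, whereas we compare the error of the whole fit with its total variance. Work on the number of domains needed for generalization [9, 6] does not treat this comparison.

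**Our Contributions:** We determine how far the subset bound of [8] can be improved.

- We disprove the conjecture. The factor $q\log(p/q)$ is necessary under spherical Gaussian variation, whichever estimator is used on each subset.
- We prove matching lower and upper bounds for every $p$, $q$ and $\kappa$. The upper bound uses a pooled variance for general spherical laws, and the variance of [8] when the effective number of domains is large enough. Over subsets of all sizes the factor is $\min(\kappa,p)+\log p$. For $q\ge\kappa=\log p$, for instance, this improves $\log^2p$ to $\log p$.
- We show that the improvement is impossible under ordinary symmetry. There, $\kappa\log p$ is the right order over subsets of all sizes when $6\le\kappa\le\sqrt p$.

## 2 Setting

We work in the model of [8]. Domains $d_1,\dots,d_n$ are drawn independently, with $n\ge2$, and each is a distribution over $(X,Y)\in\mathbb R^p\times\mathbb R$, with $p\ge2$. The learner observes $\mathbb E[XY|d_k]$ and $\mathbb E[XX^\top|d_k]$, and knows $\Sigma=\mathbb E[XX^\top]$. We assume that $\Sigma$ is positive definite with condition number at most $\kappa$.

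Write $\mu=\mathbb E[XY]$ and $Z_k=\mathbb E[XY|d_k]-\mu$. Let $\hat\mu=\mu+\bar Z$ and $\hat C$ be the sample mean and the unbiased sample covariance of the vectors $\mathbb E[XY|d_k]$.

For a nonempty set $S$ of features, let $G_S$ be the inverse of the principal submatrix $\Sigma_S$, padded with zeros, and let $\Phi_S=\operatorname{tr}G_S$. Under squared loss on a new domain, the best weight vector supported on $S$ is $G_S\mu$. Any other $w$ supported on $S$ has regret
$$\mathrm{Reg}_S(w)=(w-G_S\mu)^\top\Sigma\,(w-G_S\mu).$$
The estimator of [8] is $G_S\hat\mu$, with regret $\bar Z^\top G_S\bar Z$. We consider two empirical variances:
$$\hat V_S=\operatorname{tr}(G_S\hat C),\qquad \hat V_S^\circ=\Phi_S\,\frac{\operatorname{tr}\hat C}{p}.$$
The first is the one used in [8], namely the sum of the empirical variances in an orthonormal basis for the features in $S$. The second pools the variance over all features. For a spherical law with finite variance, the two have the same expectation.

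As in the statement of the conjecture, spherical symmetry refers to the vector $Z_k$ in the coordinates of the given features. If one instead assumes $Z_k\sim N(0,\sigma^2\Sigma)$, the problem reduces to ordinary regression and [7] applies.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 3 Subset Selection and the Condition Number

For $a,b\ge1$, let $f(a,b)=a\log(eb/a)$ if $a\le b$, and $f(a,b)=b$ otherwise. This function is nondecreasing in both arguments. Up to constants, it is the logarithm of the number of ways to choose at most $a$ out of $b$ items. For $1\le q\le p$, define
$$\Lambda=\log p+f\big(q,\min(\kappa,p)\big).$$
In effect, the condition number replaces the number of features in the cost of the search.

### 3.1 The Factor $q$ Cannot Be Removed

A *family of estimators* assigns to each $S$ a vector $\hat w_S$ supported on $S$. It may depend on all the training data.

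**Theorem 1.** *For every $p,q,\kappa$ there is a matrix $\Sigma$, with unit diagonal and condition number at most $\kappa$, with the following property. For every $n$ and every family of estimators, there is a distribution over domains with $Z_k\sim N(0,I)$ such that, with probability at least $1-2e^{-c\min(n,\Lambda)}$, some $S$ with $|S|\le q$ has*
$$\mathrm{Reg}_S(\hat w_S)\ \ge\ \frac{c\Lambda}{n}\max(\hat V_S,\hat V_S^\circ).$$
*If $q\le p/2$ and $\kappa\ge p+1$, we may take $|S|=q$.*

In the last case $\Lambda\ge q\log(ep/q)$. So the conjecture fails, and for $q\le\sqrt p$ the bound of [8] is optimal up to a constant. For the estimator $G_S\hat\mu$, neither side of the inequality depends on $\mu$. The failure therefore occurs even when $\mu=0$ and no feature is useful.

### 3.2 A Matching Upper Bound

Define the effective number of domains by $n_*=\sum_k\|Z_k\|^2/\max_k\|Z_k\|^2$.

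**Theorem 2.** *Assume $Z_k$ is spherically symmetric. Let $0<\delta\le1/2$ and $n\ge C\log(1/\delta)$. With probability at least $1-\delta$, both of the following hold.*

*(a) For all $S$ with $|S|\le q$,*
$$\mathrm{Reg}_S(G_S\hat\mu)\ \le\ C\,\frac{\Lambda+\log(1/\delta)}{n}\,\hat V_S^\circ .$$

*(b) If $n_*\ge C\min(q,\kappa)\log(p/\delta)$, the same bound holds with $\hat V_S$ in place of $\hat V_S^\circ$. For Gaussian $Z_k$, one may replace $n_*$ by $n$ in this condition.*

No moment bound on $Z_k$ is assumed, and $q$ may be much larger than $n$. Taking $q=p$ in Theorems 1 and 2, we see that, for Gaussian variation and enough domains, the conjectured factor $O(\log p)$ holds uniformly over designs and subsets exactly when $\kappa=O(\log p)$.

Theorem 2 rests on an inequality for quadratic forms, which is our main technical result. Call a random vector $\xi$ *sub-Gaussian* if $\mathbb E e^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for all $a$.

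**Theorem 3.** *Let $0\prec\Sigma\preceq I$, let $\xi\in\mathbb R^p$ be sub-Gaussian, and let $0<\delta<1$. With probability at least $1-\delta$, every nonempty $S$ satisfies*
$$\xi^\top G_S\xi\ \le\ C\Big(\Phi_S\log\frac p\delta+\|G_S\|\,|S|\log\frac{e\Phi_S}{|S|}\Big).$$

A union bound would give $p$ in place of $\Phi_S$ in the last logarithm, because it pays to name every element of $S$. We pay $\log p$ only for a few seed coordinates, roughly one for each ill-conditioned direction.

The remaining coordinates are named in stages. Seeds that determine a vector at spectral scale $t$ confine most of its mass to a set of size roughly $|S|\exp(t^{-1/2})$. Within that set, a denser family of seeds can be named cheaply. The number of new seeds is well below $\Phi_S\,t^{1/2}$, so the costs of the stages are summable.

The proof is in the Appendix. It combines three classical devices: Maurey's sampling argument [12], the IMS localization identity [5], and the idea of fingerprints and containers from combinatorics [11].

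### 3.3 Symmetry Alone

Ordinary symmetry allows some features to be stable across domains and others to be noisy. This is enough to restore the product.

**Theorem 4.** *(a) Assume $Z_k$ is symmetric and $p\le\frac\delta2e^{n/8}$. With probability at least $1-\delta$, every $S$ has $\mathrm{Reg}_S(G_S\hat\mu)\le4\kappa\log(2p/\delta)\,\hat V_S/n$.*

*(b) Let $6\le\kappa\le\sqrt p$. There is a matrix $\Sigma$, with unit diagonal and condition number at most $\kappa$, with the following property. For every $n$ and every family of estimators, there is a distribution over domains, under which $Z_k$ has independent Gaussian coordinates (some of variance zero), such that with probability at least $1-2e^{-c\min(n,\kappa\log p)}$ some $S$ has*
$$\mathrm{Reg}_S(\hat w_S)\ \ge\ \frac{c\,\kappa\log p}{n}\,\hat V_S.$$

Part (a) is the coordinatewise argument of [1], applied to Theorem 1 of [8]. The construction in part (b) uses stable features as switches. They add no variance of their own, but the choice of which ones to include decides which noisy features become nearly dependent.

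## 4 Discussion

Under spherical variation, the extra cost of searching over subsets comes from conditioning, and it adds to the $\log p$ needed for single features. Without sphericity the two costs can multiply.

Our results have three limitations. The constants in Theorem 3 are large, and we have not tried to optimize them. Like Corollary 3 of [8], the bounds concern regret within each subset, so they are not oracle inequalities. Finally, we do not know whether the condition in Theorem 2(b) can be weakened to $n\ge C(\Lambda+\log(1/\delta))$ for every spherical law. Part (a) shows that the only obstacle is a uniform lower bound on the unpooled variance.

## A Appendix

We use the following consequence of [10]. If $\xi$ is sub-Gaussian, $M\succeq0$ and $x>0$, then
$$\Pr\big[\xi^\top M\xi>2\operatorname{tr}M+3\|M\|x\big]\le e^{-x}.\tag{1}$$

We begin with Theorem 3. Fix $0\prec\Sigma\preceq I$ and an integer $q\ge1$. In the next three lemmas, $S$ denotes a set of size at most $q$. Let $P_U$ be the projection onto the coordinates in $U$. Given $S$ and $t>0$, let $R_t$ be $(\Sigma_S+tI)^{-1}$ padded with zeros, and let $F_t=tR_t$. Since $t^2/(\lambda+t)^2\le t/\lambda$,
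$$\|F_t\|\le1,\qquad \|F_t\|_{\rm HS}^2\le t\,\Phi_S.$$

A *list* is a family of subsets of $[p]$ that may depend on $\Sigma$ and on the stated parameters, but not on $S$ or on the vector being approximated. Its *cost* is the logarithm of its cardinality. Costs add when choices are made in sequence.

Given a vector $z$ and positive probabilities $\pi_i$ on its support, let $\hat z$ be the average of $m$ independent copies of $z_ie_i/\pi_i$, where $i\sim\pi$. Then $\mathbb E\hat z=z$, and for every matrix $B$,
$$\mathbb E\|B(\hat z-z)\|^2\le\frac1m\sum_i\frac{z_i^2\|Be_i\|^2}{\pi_i}.\tag{2}$$
For $z$ supported on $S$, the choice $\pi_i\propto|z_i|\,\|F_te_i\|$ and Cauchy–Schwarz give
$$\mathbb E\|F_t(\hat z-z)\|^2\le\|z\|^2\|F_t\|_{\rm HS}^2/m.\tag{3}$$

The first lemma locates the effect of one multiplication by $\Sigma$.

**Lemma 5.** *Let $0<\eta\le1/2$, $M\ge q$ and $1\le|U|\le M$. There is a list of supersets of $U$, each of size at most $M\eta^{-13}$, with cost at most $\eta q\log(9M/(\eta q))$, such that for every $S$ and every $z$ supported on $S\cap U$, some member $U^+$ satisfies*
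$$\|P_{S\setminus U^+}\Sigma z\|\le\eta\|z\|.$$

*Proof.* Assume $\|z\|=1$, so that $\|z\|_1\le\sqrt q$. Let $\beta=\eta^6/64$ and
$$U'=U\cup\{i:\|P_U\Sigma e_i\|^2>\beta\}.$$
Since $\sum_i\|P_U\Sigma e_i\|^2\le|U|$, we have $|U'|\le M+M/\beta$. The matrix $B=P_{S\setminus U'}\Sigma P_U$ has $\|B\|\le1$ and $\|B\|_{\rm HS}^2\le\beta q$.

Let $m=\lfloor\eta q\rfloor$. If $m=0$, then $\|B\|^2\le\beta/\eta\le\eta^2$, and the list $\{U'\}$ suffices. Otherwise $m\ge\eta q/2$, and we sample $\hat z$ with $\pi_i=|z_i|/\|z\|_1$. By (2),
$$\mathbb E\|B(\hat z-z)\|^2\le\frac{\sqrt q}{m}\Big(\sum_i\|Be_i\|^4\Big)^{1/2}\le\frac{2\sqrt\beta}{\eta}=\frac{\eta^2}4,\qquad \mathbb E\|\hat z\|^2\le1+\frac qm\le\frac3\eta.$$

Let $U^+$ be $U'$ together with the $K=\lceil12q/\eta^3\rceil$ coordinates where $\Sigma\hat z$ is largest in magnitude. Break ties by index, and take all coordinates if $K>p$. Every other coordinate of $\Sigma\hat z$ has square at most $\|\hat z\|^2/K$. Hence
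$$\mathbb E\|P_{S\setminus U^+}\Sigma z\|^2\le2\cdot\frac{\eta^2}4+2\cdot\frac qK\cdot\frac3\eta\le\eta^2,$$
so some outcome has the required property. Its size is at most $M(1+64\eta^{-6}+13\eta^{-3})\le M\eta^{-13}$.

The vector $\hat z$ is a positive multiple of a sum of $m$ signed basis vectors indexed by $U$, and $U^+$ depends only on this multiset. The number of such multisets is at most
$$\binom{2|U|+m}{m}\le(3eM/m)^m\le\big(9M/(\eta q)\big)^{\eta q}.\qquad\square$$

Iterating Lemma 5 locates any vector generated by a known set of seeds. We need one version with small cost and one with small sets.

**Lemma 6.** *Let $1\le|A|\le q$ and let $\ell\ge2$ be an integer. There are two lists,*

*(a) one with sets of size at most $q\ell^{39\ell}$ and cost at most $Cq(\log\ell)/\ell$,*

*(b) one with sets of size at most $q$ and cost at most $Cq\log\ell$,*

*with the following property. If $A\subseteq S$, $t>0$, $z$ is supported on $S$, and $P_S(\Sigma+tI)z$ is supported on $A$, then each list has a member $U$ with*
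$$\|z-P_Uz\|\le\frac{2\|z\|}{\ell\sqrt t}.$$

*Proof.* Let $\eta=\ell^{-3}$ and $U_0=A$. Write $W_j=S\cap U_j$, $z_0=P_{W_0}z$, and $z_j=P_{W_j\setminus W_{j-1}}z$ for $1\le j\le\ell$. For $j=0,\dots,\ell-1$, obtain $U_{j+1}$ by applying Lemma 5 to the vector $z_j$, with the set $U_j$ in case (a) and the set $W_j$ in case (b). In both cases $W_{j+1}\supseteq W_j$. The output is $U_\ell$ in case (a) and $W_\ell$ in case (b), and each list consists of all possible outputs.

Put $z_{\ell+1}=P_{S\setminus W_\ell}z$ and $\chi_j=j/(\ell+1)$. The vector $\sum_j\chi_j^2z_j$ is supported on $S\setminus A$, so it is orthogonal to $(\Sigma+tI)z$. Expanding this relation gives
$$0=t\sum_j\chi_j^2\|z_j\|^2+\Big\|\Sigma^{1/2}\sum_j\chi_jz_j\Big\|^2+\sum_{i<j}(\chi_i-\chi_j)^2\langle z_i,\Sigma z_j\rangle.$$
In the last sum, the terms with $j=i+1$ total at most $\|z\|^2/\ell^2$ in absolute value. If $j\ge i+2$, then $z_j$ is supported on $S\setminus U_{i+1}$, so $|\langle z_i,\Sigma z_j\rangle|\le\eta\|z_i\|\|z_j\|$. These terms total at most $\eta(\ell+2)\|z\|^2/2\le\|z\|^2/\ell^2$. Therefore $t\|z_{\ell+1}\|^2\le2\|z\|^2/\ell^2$, which gives the approximation.

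In case (a), step $j$ uses $M=q\ell^{39j}$. The total cost is at most $\ell\cdot\ell^{-3}q\log(9\ell^{39\ell})\le Cq(\log\ell)/\ell$.

In case (b), every step uses $M=q$, so the choices from Lemma 5 cost at most $\ell^{-2}q\log(9\ell^3)$. We must also record which elements of $U_{j+1}\setminus W_j$ lie in $S$. This takes $\ell$ binary strings of length $q\ell^{39}$ with at most $q$ ones in total, so there are at most $(e\ell^{40})^q$ possibilities. These records determine $W_1,\dots,W_\ell$ in turn. $\square$

Using Lemma 6(b) directly at a small scale $t$ would cost $q\log(1/t)$. The next lemma avoids this loss by first increasing the scale through repeated use of Lemma 6(a).

Let $N\ge q$, let $r\ge1$ be an integer, and let $1/N\le s\le1$. Let $\mathcal V(q,N,r,s)$ be the set of unit vectors $v$ for which there is an $S\supseteq\operatorname{supp}v$ such that $|S|\le q$, $\Phi_S\le N$, and $P_S(\Sigma+sI)v$ has at most $r$ nonzero entries.

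**Lemma 7.** *For $0<\epsilon\le1/2$ there is a list of sets of size at most $q$, with cost at most*
$$r\log p+Cq\log\frac{N}{q\epsilon},$$
*such that every $v\in\mathcal V(q,N,r,s)$ has a member $W$ with $\|v-P_Wv\|\le\epsilon$.*

*Proof.* Let $\tau=(\epsilon q/(24N))^{20}$, $t_0=s$ and $t_{j+1}=t_j^{3/4}$. Let $J$ be the first index with $t_J\ge\tau$. For $1\le j<J$ we have $(t_{j-1}/t_j)^{1/20}=t_j^{1/60}\le1/2$. Thus
$$\sum_{j<J}t_j^{1/20}\le2\tau^{1/20}=\frac{\epsilon q}{12N}.\tag{4}$$

Fix $v$ and its set $S$. We construct sets $A_j\subseteq S$ and vectors $v_j$ supported on $S$ such that $x_j=P_S(\Sigma+t_jI)v_j$ is supported on $A_j$. Start with $v_0=v$ and $A_0=\operatorname{supp}x_0$, at cost $r\log p$.

For $j<J$, write $t=t_j$ and $t'=t^{3/4}$, and set
$$\ell=\lceil t^{-11/20}\rceil,\qquad m=\lceil Nt^{13/20}\rceil.$$
Since $Nt\ge1$ and $t<\tau$, we have $qt\le m\le2Nt^{13/20}\le q$.

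Lemma 6(a) gives a set $U$ such that $y=P_Uv_j$ satisfies $\|v_j-y\|\le2t^{1/20}\|v_j\|$. By (3), there is a vector $\hat y$, supported on at most $m$ coordinates of $S\cap U$, with
$$\|F_{t'}(\hat y-y)\|\le\|v_j\|\sqrt{t'N/m}\le t^{1/20}\|v_j\|.$$
Define
$$v_{j+1}=R_{t'}\big(x_j+(t'-t)\hat y\big),\qquad A_{j+1}=A_j\cup\operatorname{supp}\hat y.$$
Then $x_{j+1}$ is supported on $A_{j+1}$. Moreover $v_j=R_{t'}(x_j+(t'-t)v_j)$, so
$$\|v_{j+1}-v_j\|\le\|F_{t'}(\hat y-v_j)\|\le3t^{1/20}\|v_j\|.$$
By (4) and induction, $\|v_j-v\|\le\epsilon/2$ and $\|v_j\|\le2$ for all $j\le J$.

To determine $A_{j+1}$ from $A_j$, we record only $U$ and the subset $\operatorname{supp}\hat y$ of $U$. This costs at most
$$Cq\frac{\log\ell}{\ell}+m\log\frac{eq\ell^{39\ell}}{m}\ \le\ CNt^{1/10}\log\frac1t\ \le\ CNt^{1/20}.$$
By (4), all these steps together cost at most $Cq$.

Finally, apply Lemma 6(b) to $v_J$ and $A_J$, with $\ell=\lceil8/(\epsilon\sqrt\tau)\rceil$. At cost $Cq\log(N/(q\epsilon))$, this gives a set $W$ with $\|v_J-P_Wv_J\|\le\epsilon/2$. Hence $\|v-P_Wv\|\le\epsilon$. $\square$

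*Proof (of Theorem 3).* Fix $(q,N,r,s)$ and $x>0$. Let $\mathcal W_j$ be the list of Lemma 7 for $\epsilon=2^{-j}$, $j\ge1$. By (1), with probability at least $1-e^{-x}$,
$$\|P_W\xi\|^2\le2q+3(\log|\mathcal W_j|+x+j)\quad\text{for all }j\text{ and all }W\in\mathcal W_j.$$
Given $v\in\mathcal V(q,N,r,s)$, choose its sets $W_j\in\mathcal W_j$. They cover the support of $v$, and the part of $v$ on $W_j\setminus\bigcup_{i<j}W_i$ has norm at most $2^{1-j}$. Therefore
$$\langle v,\xi\rangle\le\sum_j2^{1-j}\|P_{W_j}\xi\|\le C\sqrt{r\log p+q\log(eN/q)+x}.$$

We apply this to all $q,r\in[p]$, all $N=2^hq$ with integer $h\ge0$, and all powers of two $s\in[1/N,1]$. For each $h$ there are at most $p^3(1+h)$ choices, so we take $x=\log(p^3/\delta)+2h+2$. With probability at least $1-\delta$, for all these parameters and all $v\in\mathcal V(q,N,r,s)$,
$$\langle v,\xi\rangle\le\omega:=C\sqrt{r\log(p/\delta)+q\log(eN/q)}.\tag{5}$$

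Assume (5) and fix $S$. Put $q=|S|$. Since $\Phi_S\ge q$, we can choose $N=2^hq$ with $\Phi_S\le N<2\Phi_S$. Let $\lambda_0=1/\|G_S\|\ge1/N$ be the least eigenvalue of $\Sigma_S$. For a power of two $s\in[\lambda_0,1]$, let $d_s=\|F_s\|_{\rm HS}^2$ and $r=\lceil d_s\rceil\le q$. Then $d_s\ge1/4$, so $r\le5d_s$.

If $F_s\xi\ne0$, let $u=F_s\xi/\|F_s\xi\|$, and sample $\hat u$ as in (3) with $r$ draws, keeping $\xi$ fixed. Each nonzero outcome $F_s\hat u$ is a positive multiple of a vector in $\mathcal V(q,N,r,s)$. Also $\mathbb E\|F_s\hat u\|^2\le1+d_s/r\le2$. So
$$\|F_s\xi\|=\mathbb E\langle F_s\hat u,\xi\rangle\le\omega\,\mathbb E\|F_s\hat u\|\le\sqrt2\,\omega.$$
It follows that
$$\|F_s\xi\|^2\le C\big(d_s\log(p/\delta)+q\log(e\Phi_S/q)\big).$$

Now sum over the powers of two $s\in[\lambda_0,1]$. Every $\lambda\in[\lambda_0,1]$ satisfies
$$\frac1{8\lambda}\le\sum_s\frac{s}{(\lambda+s)^2}\le\frac4\lambda.$$
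For the left inequality, keep only the term with $s\in[\lambda,2\lambda)$. For the right, split the sum at $\lambda$. Hence $G_S\preceq8\sum_sF_s^2/s$ and $\sum_sd_s/s\le4\Phi_S$. Since also $\sum_s1/s\le2\|G_S\|$, the theorem follows. $\square$

Next we deduce Theorem 2.

*Proof (of Theorem 2).* Write $\Lambda_\delta=\Lambda+\log(1/\delta)$. We first show that any sub-Gaussian $\xi$ satisfies, with probability at least $1-\delta/4$,
$$\xi^\top G_S\xi\le C\Lambda_\delta\Phi_S\quad\text{for all }|S|\le q.\tag{6}$$
If $\kappa>p$, this follows from (1), the bound $\|G_S\|\le\Phi_S$, and a union bound over at most $(ep/q)^q$ sets.

If $\kappa\le p$, note that (6) is unchanged by scaling $\Sigma$, so we may assume $\|\Sigma\|=1$. Then $\gamma=\|G_S\|\le\kappa$ and $\Phi_S\ge\max(|S|,\gamma)$. Since $\log(ey)/y$ decreases for $y\ge1$,
$$\frac{\gamma|S|}{\Phi_S}\log\frac{e\Phi_S}{|S|}\le f(|S|,\gamma)\le f(q,\kappa).$$
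Theorem 3 now gives (6).

Condition on the norms $\|Z_k\|$. If they all vanish, there is nothing to prove. Otherwise write $Z_k=\rho\sqrt{a_k}\,\theta_k$, where $\sum_ka_k=1$, $\max_ka_k=1/n_*$, and the $\theta_k$ are independent and uniform on the sphere of radius $\sqrt p$.

A standard normal vector has the form $\zeta=R\,\theta_1$, with $R$ independent of $\theta_1$ and $\mathbb ER^2=1$. By Jensen's inequality, the even moments of $\langle a,\theta_1\rangle$ are at most those of $\langle a,\zeta\rangle$, and
$$\mathbb Ee^{-\theta_1^\top M\theta_1}\le\mathbb Ee^{-\zeta^\top M\zeta}\quad\text{for }M\succeq0.\tag{7}$$
In particular $\xi=\sum_k\sqrt{a_k}\,\theta_k$ is sub-Gaussian, so (6) applies to it. Moreover,
$$\mathrm{Reg}_S(G_S\hat\mu)=\frac{\rho^2}{n^2}\,\xi^\top G_S\xi,\qquad(n-1)\hat C=\rho^2\Big(\sum_ka_k\theta_k\theta_k^\top-\frac{\xi\xi^\top}n\Big).\tag{8}$$

By (1) and the condition on $n$, we have $\|\xi\|^2\le np/2$ with probability at least $1-\delta/4$. Then $\hat V_S^\circ\ge\rho^2\Phi_S/(2n)$, and (a) follows from (6) and (8).

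For (b), use (7) and $(1+2u)^{-1/2}\le e^{-u+u^2}$. For $u\ge0$,
$$\mathbb E\exp\Big(-u\sum_ka_k\theta_k^\top G_S\theta_k\Big)\le\exp\big(-u\Phi_S+u^2\Phi_S\|G_S\|/n_*\big).$$
Taking $u=n_*/(4\|G_S\|)$ gives
$$\Pr\Big[\sum_ka_k\theta_k^\top G_S\theta_k\le\frac{\Phi_S}2\Big]\le\exp\Big(-\frac{n_*\Phi_S}{16\|G_S\|}\Big)\le\exp\Big(-\frac{n_*|S|}{16\min(q,\kappa)}\Big),$$
where we used $\Phi_S/\|G_S\|\ge\max(1,|S|/\kappa)$.

Under the condition on $n_*$, these probabilities sum to at most $\delta/4$ over all $|S|\le q$. The same condition makes $n\ge n_*$ a large multiple of $\Lambda_\delta$, so (6) gives $\xi^\top G_S\xi/n\le\Phi_S/4$. By (8), $\hat V_S\ge\rho^2\Phi_S/(4n)$, which proves (b).

For Gaussian $Z_k$, the argument for (b) also applies without conditioning, with $a_k=1/n$ and standard normal $\theta_k$. This replaces $n_*$ by $n$. $\square$

The two lower bounds share one step. Given disjoint groups of features, a *transversal* is a set consisting of one feature from each group.

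**Lemma 8.** *Suppose that $[p]$ contains $g$ disjoint groups of $m\ge2$ features each, and let $\Gamma$ be a coordinate projection. Suppose that for every transversal $T$ there are a set $S(T)$ and a vector $v$ supported on $S(T)$ such that*
$$\operatorname{tr}(G_{S(T)}\Gamma)\le3g,\qquad v^\top\Sigma v\le3,\qquad\Gamma v=\mathbf 1_T.$$
*Then for every family of estimators there is a distribution over domains with $Z_k\sim N(0,\Gamma)$ such that, with probability at least $1-2e^{-c\min(n,\,g\log m)}$, some $S=S(T)$ has*
$$\mathrm{Reg}_S(\hat w_S)\ge\frac{c\,g\log m}{n}\,\hat V_S.$$
*If $\Gamma=I$, we may replace $\hat V_S$ by $\max(\hat V_S,\hat V_S^\circ)$.*

*Proof.* Index a domain by a vector $z\sim N(\mu,\Gamma)$. In that domain let $X\sim N(0,\Sigma)$ and $Y=X\cdot\Sigma^{-1}z$. Then $\mathbb E[XY|d]=z$, and the training domains reveal nothing beyond $z_1,\dots,z_n$.

Give $\mu$ the prior $N(0,\Gamma/n)$. The posterior is Gaussian with covariance $\Gamma/(2n)$. Let $\mu'$ be a conditionally independent draw from the posterior. Then $\Delta=\mu-\mu'\sim N(0,\Gamma/n)$ is independent of the data.

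Let $T$ pick the largest coordinate of $\Delta$ in each group, and put $S=S(T)$. The quantity $\sqrt n\sum_{i\in T}\Delta_i$ has mean at least $cg\sqrt{\log m}$ and is a $\sqrt g$-Lipschitz function of a standard normal vector. By Gaussian concentration, it is at least half its mean except with probability $e^{-cg\log m}$. On this event,
$$\Delta^\top G_S\Delta\ge\frac{\langle v,\Delta\rangle^2}{v^\top\Sigma v}\ge\frac{c\,g^2\log m}{n}.$$

The set $S$ is independent of the data, and $(n-1)\hat C$ is a sum of $n-1$ independent Gaussian outer products with covariance $\Gamma$. So (1) gives $\hat V_S\le5\operatorname{tr}(G_S\Gamma)\le15g$, except with probability $e^{-(n-1)}$. When $\Gamma=I$, the same bound holds for $\hat V_S^\circ$.

The squared $\Sigma$-distance between $G_S\mu$ and $G_S\mu'$ is $\Delta^\top G_S\Delta$. Hence $\hat w_S$ has regret at least a quarter of this under $\mu$ or under $\mu'$.

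Say that the estimators *succeed* for a parameter if the claimed inequality fails for every transversal. For small enough $c$, we have shown that they succeed for both $\mu$ and $\mu'$ with probability at most $e^{-cg\log m}+2e^{-(n-1)}$. By conditional independence and Jensen's inequality, this probability is at least the square of the probability that they succeed for $\mu$. Some fixed $\mu$ therefore has the required property. $\square$

*Proof (of Theorem 1).* Take $g$ groups of $m\ge2$ features, with $gm\le p$. For a vector $v$, let $s_a$ be the sum of its entries in group $a$, and let $\bar s$ be the average of the $s_a$. On these features define
$$v^\top\Sigma v=\sum_{a=1}^g(s_a-\bar s)^2+\frac1g\|v\|^2,$$
and extend $\Sigma$ by the identity on the remaining features. The diagonal entries equal $1$, and the spectrum lies in $[1/g,\,m+1/g]$. So the condition number is at most $gm+1$. For $g=1$ we get $\Sigma=I$.

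For a transversal $T$, the matrix $\Sigma_T$ has eigenvalue $1/g$ on $\mathbf 1_T$ and eigenvalue $1+1/g$ on its orthogonal complement. Thus $\Phi_T\le2g$ and $\mathbf 1_T^\top\Sigma\mathbf 1_T=1$. Lemma 8 applies with $\Gamma=I$ and $S(T)=T$.

It remains to choose $g\le q$ and $m$ with $g\log m\ge c\Lambda$. Let $b=\min(\kappa,p)$.

- If $q\le p/2$ and $\kappa\ge p+1$, take $g=q$ and $m=\lfloor p/q\rfloor$. Here $\Lambda\le2q\log(ep/q)$.
- Otherwise, if $b<3$ or $f(q,b)\le\log p$, take $g=1$ and $m=p$. Here $\Lambda\le C\log p$.
- In the remaining case, let $K=\lfloor b\rfloor-1\ge b/2$, $g=\min(q,\lfloor K/2\rfloor)$ and $m=\lfloor K/g\rfloor$. Then $gm+1\le b$, $g\ge\min(q,b)/6$, and $m\ge\max\{2,\,b/(4\min(q,b))\}$. So $g\log m\ge cf(q,b)\ge c\Lambda/2$. $\square$

*Proof (of Theorem 4).* Under the assumptions of (a), Theorem 1 of [8] states that with probability at least $1-\delta$, we have $\bar Z_i^2\le4\hat C_{ii}\log(2p/\delta)/n$ for all $i$. Part (a) follows because
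$$\bar Z^\top G_S\bar Z\le\frac{1}{\lambda_{\min}(\Sigma)}\sum_{i\in S}\bar Z_i^2,\qquad\sum_{i\in S}\hat C_{ii}\le\lambda_{\max}(\Sigma)\,\hat V_S.$$

For (b), let $g=\lfloor\kappa/6\rfloor$, let $L$ be the largest power of two with $2gL\le p$, and let $m=L-1$. Then $m\ge\sqrt p$. Let $H_0,\dots,H_m\in\{\pm1\}^L$ be the rows of a Hadamard matrix, with $H_0$ all ones.

For each $a\in[g]$, take a group of $m$ noisy features, with weights $y_{ab}$ for $b\in[m]$, and a block of $L$ stable features, with weight vector $u_a\in\mathbb R^L$. Let $\Gamma$ project onto the noisy features. Put $c_{ab}=\langle u_a,H_b\rangle/\sqrt L$, and let $\bar c$ be the average of the $c_{a0}$. For $v=(y,u)$ define
$$v^\top\Sigma v=\sum_{a=1}^g\sum_{b=1}^m(y_{ab}-c_{ab})^2+\sum_{a=1}^g(c_{a0}-\bar c)^2+\frac1g\|v\|^2,$$
and extend by the identity on the remaining features.

The spectrum lies in $[1/g,\,2+1/g]$, and the diagonal entries lie in $[1,2]$. Rescaling the features to unit variance leaves regrets and $\hat V_S$ unchanged, and gives condition number at most $2(2g+1)\le\kappa$. It therefore suffices to verify the hypotheses of Lemma 8 before rescaling.

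For a transversal $T=\{(a,b_a)\}$, let $S(T)$ consist of $T$ together with, for each $a$, the stable features of block $a$ on which $H_{b_a}=1$. Every $v$ supported on $S(T)$ has $c_{ab_a}=c_{a0}$. Write $y_T=(y_{ab_a})_a$ and $c_0=(c_{a0})_a$, and let $\Pi$ be the projection orthogonal to the constants in $\mathbb R^g$. For such $v$,
$$v^\top\Sigma v\ \ge\ \|y_T-c_0\|^2+\|\Pi c_0\|^2+\frac{\|y_T\|^2}g\ \ge\ \frac{\|\Pi y_T\|^2}2+\frac{\|y_T\|^2}g.$$
Minimize over the stable weights. By the Schur complement formula, the block of $G_{S(T)}$ indexed by $T$ is at most $(\Pi/2+I/g)^{-1}$. Hence $\operatorname{tr}(G_{S(T)}\Gamma)\le g+2(g-1)\le3g$.

Finally, take $y=\mathbf 1_T$ and $u_a=(H_0+H_{b_a})/\sqrt L$. This vector $v$ is supported on $S(T)$ and satisfies $\Gamma v=\mathbf 1_T$. It has $c_{a0}=c_{ab_a}=1$, and all other $c_{ab}$ vanish. So the first two sums in the definition of $\Sigma$ are zero, and $v^\top\Sigma v=\|v\|^2/g=3$. Lemma 8 applies with $g\log m\ge c\kappa\log p$. $\square$
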